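# Threshold-Driven Continuous Greedy Method for Submodular Maximization with Few Availability Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study monotone submodular maximization under a matroid constraint when each element is available independently with probability at least $p$, and availability is learned only by a query. The benchmark is the optimum over all available elements. With a query degree independent of the instance size, the best known ratios are $(1-1/e)^2\approx0.40$ in one round and $1/2-\varepsilon$ adaptively, against an upper bound of $1-1/e$. We close this gap in one round for all partition matroids, using a continuous greedy method that expands an agent's active set only when its expected progress ratio falls below a threshold. The degree is $O_\varepsilon(1/p)$ for unit budgets and $(4/p)^{O(1/\varepsilon^2)}$ for arbitrary budgets. The exponent must grow: in one round, the ratio $1-1/e-\varepsilon$ requires degree $p^{-\Omega(1/\sqrt\varepsilon)}$. For every matroid, we attain $1-1/e-\varepsilon$ adaptively with degree $O_\varepsilon(1/p)$, and $0.555$ in one round with degree $O(1/p)$.

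## I. Introduction

Sensor selection, task assignment and welfare maximization can all be written as maximizing a submodular function over a matroid. Often a candidate turns out to be unusable: a site is inaccessible, or a worker declines. Each check is costly, so only a few candidates can be examined.

Let $R$ be the random set of available elements and $\mathcal I$ the family of independent sets. A planner who checks everything obtains

$$\mathrm{OPT}=\mathbb E\big[\max\{f(S):S\in\mathcal I,\ S\subseteq R\}\big].\tag{1}$$

What fraction of (1) can be obtained by querying only $\Delta$ independent sets, where the *degree* $\Delta$ does not depend on the size of the instance?

Maehara and Yamaguchi [3] gave an adaptive strategy whose ratio for a matroid is $1/2-\varepsilon$. Dughmi, Kalayci and Patel [4] studied one-round strategies, called *sparsifiers*. They obtained $(1-1/e)^2$ with degree $1/p$, and showed that $1-1/e$ cannot be exceeded. Their bounds meet for uniform matroids of large rank, but leave a gap even when each agent selects one element.

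We start from the Adaptive Thresholded Continuous Greedy (ATCG) method of Rostami and Kia [1], which was designed to limit communication. It runs Continuous Greedy (CG) [2] on small active sets, and enlarges an active set only when it captures less than a $\tau$-fraction of the best marginal gain. We apply this test to the *expected best available* gain. The active sets can then be computed before any query is made, and they form the query set.

*Statement of contribution:* We prove three results.

1. Every partition matroid admits a one-round strategy of bounded degree with the optimal ratio $1-1/e-\varepsilon$. For unit budgets the degree is linear in $1/p$ (Theorem III.2).
2. Every matroid admits an adaptive strategy with the same optimal ratio, and a one-round strategy with ratio $0.555$. Both have degree linear in $1/p$ (Theorem III.3).
3. One round of degree $p^{-s}$ cannot exceed $1-1/e-\Omega(1/s^2)$, even for coverage functions on partition matroids (Theorem IV.1). Thus no fixed polynomial degree allows one round to match adaptive queries.

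We do not determine the optimal one-round ratio for general matroids.

*Related work:* The query model originates in stochastic matching [5], where ratios near one are possible [6]. The bound $(1-1/e)^2$ of [4] pays once for the correlation gap and once for contention resolution. On partition matroids we avoid the second loss.

Several tools are borrowed. Updating the gradient within a CG step is due to Badanidiyuru and Vondrák [7]. Lemma III.1 is a weighted, monotone relative of decision-list compression [8], and we prove it directly. For general matroids we use swap rounding [9], interleaved with the ascent as in the Poisson process of [10]. The constant $0.555$ comes from adapting the combination of filtering and boosting that Buchbinder, Feldman, Liu and Sarkar [11] developed for random-order streams. Our hard instances use product partition systems in the style of Feige [12].

## II. Problem Definition

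Let $(\mathcal P,\mathcal I)$ be a loopless matroid on $n$ elements with polytope $\mathcal M$. Let $f:2^{\mathcal P}\to\mathbb R_+$ be monotone and submodular with $f(\emptyset)=0$. Write $f(S\mid D)=f(S\cup D)-f(D)$. In a *partition matroid*, agent $i\in[N]$ owns a part $\mathcal P_i$ and selects at most $\kappa_i$ of its elements. We put $\kappa=\max_i\kappa_i$.

Let $F$ be the multilinear extension of $f$. We use the following standard facts [2], [9].

- **(F1)** The derivatives $\partial_jF$ are nonnegative and nonincreasing in $\mathbf x$. Hence $F$ is concave along nonnegative directions, and $\sum_{j\in S}\partial_jF(\mathbf x)\ge F(\mathbf x\vee\mathbf 1_S)-F(\mathbf x)$.
- **(F2)** $F$ is convex along every direction $\mathbf 1_a-\mathbf 1_b$.
- **(F3)** If a random subset $S'$ of $S$ contains each element with probability at least $q$, then $\mathbb Ef(S')\ge qf(S)$.

### A. Query Strategies

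Each element $j$ belongs to $R$ independently with a known probability $p_j\ge p$. Let $O(R)$ attain the maximum in (1).

A strategy queries a set $Q$ and learns $Q\cap R$. It is *one-round* if $Q$ is independent of $R$, and *adaptive* if queries may depend on earlier answers. Following [4], it has *degree* $\Delta$ if $(\mathbb P[j\in Q])_{j\in\mathcal P}\in\Delta\mathcal M$. This holds in particular when $Q$ is always a union of $\Delta$ independent sets. Its *value* is

$$v=\mathbb E\big[\max\{f(S):S\in\mathcal I,\ S\subseteq Q\cap R\}\big],$$

and its *ratio* is $v/\mathrm{OPT}$.

## III. Proposed Algorithm and Theoretical Guarantees

We first treat partition matroids. A *bundle* of agent $i$ is a subset of $\mathcal P_i$ with at most $\kappa_i$ elements. Let $\mathcal B_i$ be the family of all its bundles. The agent maintains an active family $\mathcal A_i\subseteq\mathcal B_i$. The fractional solution is represented by the distribution of a simulated random set $Y$, which is independent of $R$.

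**Progress ratio.** The gain of a bundle is $g(S)=\mathbb Ef(S\mid Y)$. Define

$$W(\mathcal A)=\mathbb E\big[\max\{g(S):S\in\mathcal A,\ S\subseteq R\}\big],\qquad \eta_i=\frac{W(\mathcal A_i)}{W(\mathcal B_i)},\tag{2}$$

with $\max\emptyset=0$ and $0/0=1$. For $p=\kappa=1$, this is the test of [1] applied to the gains $g$.

**Ascent direction and update.** Once $\eta_i\ge\tau$, the agent records the rule "take the available active bundle of largest gain." The distribution of this bundle is its ascent direction.

**Algorithm 1: Stochastic ATCG** (threshold $\tau\in(0,1)$, horizon $T$)

1. Set $Y\leftarrow\emptyset$ and $\mathcal A_i\leftarrow\{\emptyset\}$ for all $i$.
2. For $t=1,\dots,T$, and within each $t$ for $i=1,\dots,N$:
   - Compute $g$ from the current distribution of $Y$.
   - While $\eta_i<\tau$, add to $\mathcal A_i$ the bundle that increases $W(\mathcal A_i)$ most.
   - Let $\psi_{t,i}(D)$ maximize the current $g$ over the currently active bundles contained in $D$, with fixed tie-breaking.
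   - Set $Y\leftarrow Y\cup Z_{t,i}$. Here $Z_{t,i}$ is independent of everything else. With probability $1/T$ it equals $\psi_{t,i}(R')$ for a fresh copy $R'$ of $R$, and otherwise it is empty.
3. Query all elements of all active bundles.
4. Draw $t_1,\dots,t_N$ independently and uniformly from $[T]$. Return $S=\bigcup_i\psi_{t_i,i}(R)$.

### A. Performance Guarantee

**Assumption 1 (Exact expectations).** The algorithms evaluate expectations exactly.

This costs no availability queries, so it places no restriction on the query results. Given these expectations, Algorithm 1 runs in polynomial time for fixed $\kappa$, $\tau$ and $T$. An implementation would use sample means, as in [2].

**Theorem III.1 (Performance of Algorithm 1).** The output is an independent subset of $Q\cap R$, and

$$\mathbb Ef(S)\ge\big(1-(1+\tau/T)^{-T}\big)\,\mathrm{OPT}.$$

The proof is in Appendix A.

*Remark 1 (Comparison with ATCG).* As $T$ grows, the factor tends to $1-e^{-\tau}$, which is the guarantee of [1]. Here it holds against a benchmark that sees all of $R$, although each agent uses only the answers to its own queries.

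### B. Query Efficiency

The number of bundles grows with $n$. The next lemma shows that a bounded number of them carry almost all of $W(\mathcal B_i)$.

**Lemma III.1 (Few bundles suffice).** Let $\delta\in(0,1)$ and $M=(4/p)^\kappa/\delta$. For any nonnegative gains, some $\mathcal A^\star\subseteq\mathcal B_i$ with $|\mathcal A^\star|\le M$ satisfies $W(\mathcal A^\star)\ge(1-\delta)W(\mathcal B_i)$.

*Proof.* Order the bundles by nonincreasing gain. The *winner* in a set $D$ is the first bundle contained in $D$.

Write $R=R'\cup R''$, where $R'$ and $R''$ are independent and each contains $j$ independently with probability $p'_j=1-\sqrt{1-p_j}\ge p_j/2$. Let $q_S$ and $q'_S$ be the probabilities that $S$ wins in $R$ and in $R'$. Let $a_S$ be the probability that $R\cup S$ contains no bundle preceding $S$, and define $a'_S$ likewise for $R'$. Then

$$q_S=a_S\prod_{j\in S}p_j,\qquad q'_S=a'_S\prod_{j\in S}p'_j.$$

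If $R\cup S$ contains no earlier bundle, neither does $R'\cup S$ nor $R''\cup S$. Hence $a_S\le(a'_S)^2$, and

$$q_S\le(4/p)^\kappa(q'_S)^2.$$

Take $\mathcal A^\star=\{S:q'_S\ge1/M\}$, which has at most $M$ members. Every other bundle satisfies $q_S\le\delta q'_S$. Therefore

$$W(\mathcal B_i)-W(\mathcal A^\star)\le\sum_{S\notin\mathcal A^\star}q_Sg(S)\le\delta\sum_Sq'_Sg(S)\le\delta W(\mathcal B_i),$$

where the last step uses $R'\subseteq R$. ∎

**Lemma III.2 (Query complexity).** Let $\delta=(1-\tau)/2$ and $M=(4/p)^\kappa/\delta$. The query set of Algorithm 1 is a union of at most $T\lceil M\ln(1/\delta)\rceil$ independent sets.

*Proof.* Fix a step $(t,i)$. As an expected maximum, $W$ is monotone and submodular on families of bundles. Each expansion therefore gains at least $(W(\mathcal A^\star)-W(\mathcal A_i))/M$. After $\lceil M\ln(1/\delta)\rceil$ expansions we have $\eta_i\ge(1-\delta)^2\ge\tau$, so the loop has stopped. Each agent takes $T$ steps, and a union of one bundle per agent is independent. ∎

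Large budgets can be split at a small loss, which removes the dependence on $\kappa$.

**Theorem III.2 (Partition matroids in one round).** For every $\varepsilon\in(0,1/2)$, every partition matroid admits a one-round strategy with ratio at least $1-1/e-\varepsilon$ and degree

$$O\big(\varepsilon^{-2}\log(1/\varepsilon)\,(4/p)^{k}\big),\qquad k=\min\{\kappa,\,O(\varepsilon^{-2})\}.$$

The proof is in Appendix A.

*Remark 2 (Unit budgets).* For $\kappa=1$ the degree is linear in $1/p$. Any constant ratio requires degree $\Omega(1/p)$, as one agent with many identical elements shows.

### C. General Matroids

**Theorem III.3 (General matroids).** Every matroid admits:

(a) for every $\varepsilon\in(0,1/2)$, an adaptive strategy with ratio at least $1-1/e-\varepsilon$ that queries one independent set in each of $O(p^{-1}\log(1/\varepsilon)+1/\varepsilon)$ rounds;

(b) a one-round strategy with ratio at least $0.555$ and degree $O(1/p)$.

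The strategies and proofs are in Appendix B.

## IV. Worst-Case Evaluation

We now compare these guarantees with what any strategy can achieve, with no limit on computation.

**Theorem IV.1 (Limits of few queries).** The following hold for coverage functions on partition matroids with all $p_j=p$.

(a) For every $\varepsilon>0$, every sufficiently small $p$ and every $\Delta$, there is an instance with unit budgets on which every adaptive strategy of degree $\Delta$ has ratio at most $1-1/e+\varepsilon$.

(b) There is an absolute constant $c>0$ with the following property. For every integer $s\ge1$ and every sufficiently small $p$, there is an instance on which every one-round strategy of degree $p^{-s}$ has ratio at most $1-1/e-c/s^2$.

The proof is in Appendix A. Part (a) is the barrier of [4], stated here for adaptive strategies. It shows that the ratios in Theorems III.2 and III.3(a) are optimal. Part (b) shows that the exponent in Theorem III.2 must be $\Omega(1/\sqrt\varepsilon)$ for unrestricted budgets.

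In the instance for (b), each agent has scarce, valuable elements, and the budget left after taking them fluctuates. The benchmark fills this remainder with perfectly complementary elements. A strategy of degree $p^{-s}$ finds such elements only in groups of at most $s$. Its return on the remainder is therefore strictly concave, and the fluctuation causes a loss.

## V. Conclusion

Measuring the progress ratio in expectation turns the active sets of ATCG into a sparsifier with the optimal ratio $1-1/e-\varepsilon$ on every partition matroid. Adaptive queries attain this ratio on every matroid with degree linear in $1/p$, whereas one round needs an exponent polynomial in $1/\varepsilon$. Two gaps remain. The optimal one-round ratio for general matroids lies between $0.555$ and $1-1/e$. The optimal exponent for partition matroids lies between $\Omega(\varepsilon^{-1/2})$ and $O(\varepsilon^{-2})$.

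## References

[1] M. Rostami and S. S. Kia, "Adaptive threshold-driven continuous greedy method for scalable submodular optimization," arXiv:2604.03419, 2026.

[2] G. Calinescu, C. Chekuri, M. Pál and J. Vondrák, "Maximizing a monotone submodular function subject to a matroid constraint," *SIAM J. Comput.*, 2011.

[3] T. Maehara and Y. Yamaguchi, "Stochastic monotone submodular maximization with queries," arXiv preprint, 2019.

[4] S. Dughmi, Y. H. Kalayci and N. Patel, "On sparsification of stochastic packing problems," *ICALP*, 2023.

[5] A. Blum, J. P. Dickerson, N. Haghtalab, A. D. Procaccia, T. Sandholm and A. Sharma, "Ignorance is almost bliss: Near-optimal stochastic matching with few queries," *EC*, 2015.

[6] S. Behnezhad, M. Derakhshan and M. Hajiaghayi, "Stochastic matching with few queries: $(1-\varepsilon)$ approximation," *STOC*, 2020.

[7] A. Badanidiyuru and J. Vondrák, "Fast algorithms for maximizing submodular functions," *SODA*, 2014.

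[8] S. Lovett, K. Wu and J. Zhang, "Decision list compression by mild random restrictions," *STOC*, 2020.

[9] C. Chekuri, J. Vondrák and R. Zenklusen, "Dependent randomized rounding via exchange properties of combinatorial structures," *FOCS*, 2010.

[10] A. Ganz Rozenman, A. Kulik, R. Schwartz and M. Singh, "A Poisson process for submodular maximization," 2026.

[11] N. Buchbinder, M. Feldman, S. Liu and S. Sarkar, "Semi-streaming algorithms for submodular maximization under random arrival order," arXiv:2605.14296, 2026.

[12] U. Feige, "A threshold of $\ln n$ for approximating set cover," *J. ACM*, 1998.

## Appendix A. Proofs for Partition Matroids

### Proof of Theorem III.1

Feasibility is immediate. Let $Y_t$ be the set $Y$ after sweep $t$, and let $\Phi_t=\mathbb Ef(Y_t)$. Step $(t,i)$ increases $\mathbb Ef(Y)$ by exactly $W(\mathcal A_i)/T$.

The set $O(R)\cap\mathcal P_i$ is an available bundle, and the current $Y$ is contained in $Y_t$. Hence

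$$W(\mathcal A_i)\ge\tau W(\mathcal B_i)\ge\tau\,\mathbb Eg(O(R)\cap\mathcal P_i)\ge\tau\,\mathbb Ef(O(R)\cap\mathcal P_i\mid Y_t).$$

Summing over $i$ and using submodularity and monotonicity gives

$$\Phi_t-\Phi_{t-1}\ge\frac\tau T\,\mathbb Ef(O(R)\mid Y_t)\ge\frac\tau T(\mathrm{OPT}-\Phi_t).$$

Thus $\mathrm{OPT}-\Phi_T\le(1+\tau/T)^{-T}\mathrm{OPT}$.

It remains to show $\mathbb Ef(S)\ge\Phi_T$. Put $Z_i=\bigcup_tZ_{t,i}$ and $S_i=\psi_{t_i,i}(R)$. The rules $\psi_{t,i}$ are deterministic and read only $\mathcal P_i$, so these $2N$ sets are mutually independent. For every fixed set $D$,

$$\mathbb Ef(Z_i\mid D)\le\sum_t\mathbb Ef(Z_{t,i}\mid D)=\mathbb Ef(S_i\mid D).$$

Replacing $Z_i$ by $S_i$, one agent at a time, therefore never lowers the expected value of the union. ∎

### Proof of Theorem III.2

Let $k_0=\lceil\varepsilon^{-2}\rceil$. If $\kappa_i\ge2k_0$, write $\kappa_i=\sum_lb_l$ with integers $k_0\le b_l<2k_0$. Split $\mathcal P_i$ into groups with budgets $b_l$, assigning each element independently to group $l$ with probability $b_l/\kappa_i$. Independent sets of the new partition matroid are independent in the old one.

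Fix $O\in\mathcal I$. In each group where $O$ exceeds the budget, keep a uniformly random subset of the allowed size. Suppose $j\in O$ lands in a group of budget $b$. The number $X$ of other elements of $O$ in that group has mean and variance at most $b$. So $j$ is discarded with probability at most

$$\frac{\mathbb E(X+1-b)^+}{b}\le\frac{1+\sqrt b}{b}\le2\varepsilon.$$

By (F3), the new benchmark has expectation at least $(1-2\varepsilon)\mathrm{OPT}$.

Run Algorithm 1 on the new matroid with $\tau=1-\varepsilon$ and $T=\lceil1/\varepsilon\rceil$. Theorem III.1 gives ratio $1-1/e-O(\varepsilon)$, and Lemma III.2 gives the degree. Rescale $\varepsilon$. ∎

### Proof of Theorem IV.1(a)

Take $K$ parts of budget one. The ground set consists of disjoint *families* $\varphi$, each with one element in every part. Let

$$f(S)=1-\prod_\varphi\big(1-|S\cap\varphi|/K\big).$$

This is the probability that $S$ contains a marked element when each family independently marks one uniformly random member. Thus $f$ is a coverage function. With enough families, one is entirely available with probability close to one, so $\mathrm{OPT}$ is close to one.

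Call a family *rich* if more than $2pK$ of its elements are available. By Chernoff's bound this has probability at most $e^{-pK/3}$. A strategy touches at most $\Delta K$ families in expectation, and a newly touched family is independent of the past. So it touches a rich family with probability at most $\Delta Ke^{-pK/3}$, which vanishes as $K\to\infty$.

If it touches none, we use

$$1-x\ge e^{-x/(1-2p)}\qquad(0\le x\le2p)\tag{A.1}$$

to get $f(S)\le1-e^{-1/(1-2p)}$ for every feasible $S\subseteq Q\cap R$. Take $p$ small. ∎

### Proof of Theorem IV.1(b)

**Constants.** Let $Z$ be standard normal, and put

$$\Gamma=\mathbb E\min\{Z^+/\theta,1\}+\ln\mathbb Ee^{-\beta Z^+/\theta}.$$

For $\beta=1$, the cumulant expansion gives $\Gamma=\operatorname{Var}(Z^+)/(2\theta^2)+O(\theta^{-3})$. We can therefore fix an integer $\theta$ and $\beta\in(1,3/2]$ with $\gamma:=\Gamma/3>0$. Fix also an integer $L>3/(\gamma\theta)$.

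For an integer $\sigma=c_0s$, put

$$\kappa=\sigma^2,\qquad J=\theta\sigma,\qquad H=L\sigma^3,\qquad r=1/(L\sigma).$$

Let $X\sim\mathrm{Bin}(H,r)$ and $\xi=(\kappa-X)^+/J$. By the central limit theorem, $\xi$ converges in distribution to $Z^+/\theta$ as $\sigma\to\infty$. For a large absolute constant $c_0$ we thus have

$$\mathbb E\min\{\xi,1\}+\ln\mathbb Ee^{-\beta\xi}>2\gamma,\quad \mathbb Ee^{-\beta\xi}>\tfrac12,\quad 3Hr^2<\gamma J,\quad r<\tfrac12,\tag{A.2}$$

and also

$$\gamma J\ge4,\qquad 1-x\ge e^{-\beta x}\quad(0\le x\le2s/J).\tag{A.3}$$

Replace $r$ by the nearest number of the form $1-(1-p)^m$ with $m$ an integer. For small $p$, (A.2) still holds by continuity. Define

$$w=3H+J,\qquad \omega=3\,\mathbb E\min\{X,\kappa\}+J\,\mathbb E\min\{\xi,1\}.$$

Below, $o(1)$ refers to $p\to0$ with $s$ fixed. After $p$, we choose $K$, then $N$, then the number of families, each sufficiently large.

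**The instance.** There are $K$ *central* parts of budget one and $N$ *gadget* parts of budget $\kappa$. Each gadget has its own points to be covered: $H$ *sites* of weight $3$ and one *hub* of weight $J$. Let $\mu_u$ denote the weight of point $u$. The total weight is $Nw$. Each site has $m$ elements in its gadget's part, called *blockers*. A site is *open* if one of its blockers is available, which has probability $r$.

A *pattern* specifies a set $C_i$ of at most $\kappa$ sites in each gadget $i$. Put $k_i=\min\{\kappa-|C_i|,J\}$. The pattern is *admissible* if

$$\sum_i(3|C_i|+k_i)\ge N(\omega-1).$$

For every admissible pattern, create many disjoint families. Each has one element in every central part and $k_i$ *local* elements in gadget $i$. Its elements $j$ carry the following loads $a_j(u)$, with all other loads zero.

- A local element of gadget $i$ has load $1/J$ on that gadget's hub.
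- A central element has, for every $i$, load $(1-k_i/J)/K$ on the hub of gadget $i$ and load $1/K$ on each of its sites outside $C_i$.

A family's loads sum to one on every point outside $\bigcup_iC_i$. By admissibility, every central element satisfies

$$\sum_u\mu_ua_j(u)\le N(w-\omega+1)/K.\tag{A.4}$$

Define

$$f(S)=1-\frac1{Nw}\sum_u\mu_u\,\mathbf 1\{S\text{ has no blocker of }u\}\prod_\varphi\Big(1-\sum_{j\in S\cap\varphi}a_j(u)\Big).$$

This is a coverage function. Indeed, draw $u$ proportionally to its weight, mark its blockers, and let each family independently mark at most one member $j$, with probability $a_j(u)$. Then $f(S)$ is the probability that $S$ contains a marked element.

**The benchmark.** In each gadget, let $C_i$ consist of as many open sites as possible, up to $\kappa$. By the law of large numbers, this pattern is admissible with probability tending to one as $N\to\infty$. With enough families, some family of this pattern is entirely available with probability close to one. That family, together with one blocker per site of each $C_i$, is feasible and has value one. Hence $\mathrm{OPT}=1-o(1)$.

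**Reduction to independent gadgets.** Consider a one-round strategy of degree $\Delta=p^{-s}$. By Markov's inequality, except with probability $p$, the set $Q$ has at most $D=\Delta K/p$ central elements.

Call a feasible set $S_0$ of queried central elements *spread* if it has at most $2pK$ elements from each family. For such a $Q$ there are at most $2^D$ spread sets. Except with probability $De^{-pK/3}=o(1)$, every feasible set of available queried central elements is spread.

Call a gadget *lucky* if some family has more than $s$ available queried local elements in it. The strategy queries at most $\Delta\kappa$ elements of a gadget in expectation. So the expected fraction of lucky gadgets is at most $\Delta\kappa2^Jp^{s+1}=o(1)$.

For a spread set $S_0$, define

$$\lambda(u)=\frac1{1-2p}\sum_{j\in S_0}a_j(u)+3\kappa p.$$

By (A.4), for small $p$,

$$\sum_u\mu_u\lambda(u)\le N(w-\omega+2).\tag{A.5}$$

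Suppose a feasible $S\subseteq Q\cap R$ has central part $S_0$. In a gadget that is not lucky, let $S$ contain blockers of the sites in $C$, together with $\ell$ local elements. Its uncovered weight there is at least

$$\sum_{\text{sites }u\notin C}3e^{-\lambda(u)}+Je^{-\lambda(\mathrm{hub})-\beta\ell/J}.\tag{A.6}$$

For sites this follows from (A.1). At the hub, (A.1) handles the families that have no selected local element in this gadget. There are at most $\kappa$ other families, each with load at most $s/J+2p\le2s/J$. Apply (A.3) to these. The central elements of each add at most $2p\beta\le3p$ to the exponent, which the last term of $\lambda$ absorbs.

Let $U_i(S_0)$ be the minimum of (A.6) over sets $C$ of open sites of gadget $i$ and integers $0\le\ell\le\kappa-|C|$. For fixed $S_0$, these variables are independent and lie in $[0,w]$. Their sum has standard deviation at most $w\sqrt N$. For fixed $Q$, with minima taken over spread sets, it follows that

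$$\mathbb E\min_{S_0}\sum_iU_i(S_0)\ge\min_{S_0}\sum_i\mathbb EU_i(S_0)-2^Dw\sqrt N.\tag{A.7}$$

Since $D$ does not depend on $N$, the last term is $o(1)\cdot Nw$ for large $N$.

**The loss in one gadget.** Fix $S_0$ and a gadget $i$. Let $X$ be its number of open sites and $(C,\ell)$ the random minimizer in (A.6). Put $z_u=\mathbb P[u\notin C]$ for sites and $z_{\mathrm{hub}}=\mathbb Ee^{-\beta\ell/J}$. Then

$$\mathbb EU_i(S_0)=\sum_{u\text{ in gadget }i}\mu_uz_ue^{-\lambda(u)}.$$

For a site, $1-z_u\le r<1/2$, so $-\ln z_u\le1-z_u+r^2$. Hence

$$-\sum_{\text{sites }u}3\ln z_u\le3\,\mathbb E|C|+3Hr^2.$$

Let $d=\min\{X,\kappa\}-|C|\ge0$, so that $\ell\le J\xi+d$. Jensen's inequality under the measure tilted by $e^{-\beta\xi}$ gives

$$-J\ln z_{\mathrm{hub}}\le-J\ln\mathbb Ee^{-\beta\xi}+\beta\,\frac{\mathbb E[e^{-\beta\xi}d]}{\mathbb Ee^{-\beta\xi}}\le-J\ln\mathbb Ee^{-\beta\xi}+3\,\mathbb Ed.$$

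Adding the two bounds and using (A.2),

$$-\sum_{u\text{ in gadget }i}\mu_u\ln z_u\le\omega+3Hr^2-2\gamma J\le\omega-\gamma J.$$

**The total loss.** Apply Jensen's inequality over all points, and then (A.5) and (A.3):

$$\frac1{Nw}\sum_i\mathbb EU_i(S_0)\ge\exp\Big(-\frac{(\omega-\gamma J)+(w-\omega+2)}w\Big)\ge\frac1e\Big(1+\frac{\gamma J}{2w}\Big).$$

Here $J/w=\Omega(1/s^2)$. The exceptional events, the lucky gadgets and the last term of (A.7) change the value by $o(1)$. Thus $v\le1-1/e-\Omega(1/s^2)+o(1)$, while $\mathrm{OPT}=1-o(1)$. ∎

## Appendix B. Extension to General Matroids

### B.1 Greedy Steps and Rounding

Let $E\subseteq\mathcal P$, $h>0$ and $\mathbf x+h\mathbf 1_E\le\mathbf 1$. A *greedy step* starts from $B=\emptyset$. It repeatedly adds an element $j\in E\setminus B$ that keeps $B$ independent and maximizes $\nu(j)=h\,\partial_jF(\mathbf x+h\mathbf 1_B)$, until $B$ is a base of $E$. Each $\nu(j)$ is recorded when $j$ is added.

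Put $\mathbf y=\mathbf x+h\mathbf 1_B$. By multilinearity, $F(\mathbf y)-F(\mathbf x)=\nu(B):=\sum_{j\in B}\nu(j)$.

**Lemma B.1 (Greedy step).** Let $O\in\mathcal I$ and $O_1=O\setminus E$. Some $B'\subseteq B$ satisfies $O_1\cup B'\in\mathcal I$ and

$$\nu(B')\ge h\big(f(O)-F(\mathbf y\vee\mathbf 1_{O_1})\big).$$

*Proof.* The recorded values are nonincreasing, so $B_\alpha=\{j\in B:\nu(j)\ge\alpha\}$ is a prefix of $B$. It spans every $o\in O\cap E$ with $h\,\partial_oF(\mathbf y)\ge\alpha$. Otherwise, by (F1), the next recorded value would also be at least $\alpha$.

Scan $B$ in order, and let $B'$ keep each element that preserves independence in the contraction by $O_1$. Then $|B'\cap B_\alpha|$ is the rank of $B_\alpha$ in the contraction. Since $O\cap E$ is independent there, this rank is at least the number of such elements $o$.

Integrating over $\alpha>0$ gives $\nu(B')\ge h\sum_{o\in O\cap E}\partial_oF(\mathbf y)$. Bound each derivative below by its value at $\mathbf y\vee\mathbf 1_{O_1}$, and apply (F1). ∎

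**Lemma B.2 (Merging).** Let $A,B\in\mathcal I$, let $t,h>0$, and let $\mathbf 0\le\mathbf z\le(1-t-h)\mathbf 1$. Give each element of $B$ an independent coin with heads probability $h/(t+h)$. One can construct $A'\in\mathcal I$, using only elements of $A$ and elements whose coins show heads, such that

$$\mathbb EF(\mathbf z+(t+h)\mathbf 1_{A'})\ge F(\mathbf z+t\mathbf 1_A+h\mathbf 1_B).$$

*Proof.* This is a merge of swap rounding [9]. Add dummy elements of zero marginal value and truncate the matroid, so that $A$ and $B$ can be padded to bases.

While $A\ne B$, choose $a\in A\setminus B$ and $b\in B\setminus A$ such that $A-a+b$ and $B-b+a$ are both bases. If the coin of $b$ shows heads, replace $a$ by $b$ in $A$. Otherwise replace $b$ by $a$ in $B$.

In both cases $b$ leaves $B\setminus A$ and nothing enters it, so no coin is read twice. The vector $t\mathbf 1_A+h\mathbf 1_B$ makes a mean-zero move along $\mathbf 1_b-\mathbf 1_a$, and (F2) applies. Return the final common base without the dummies. ∎

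**Lemma B.3 (Rounding inside a random set).** Let $B_1,\dots,B_m\in\mathcal I$ and $0<t_0<\dots<t_m=1$, and put $h_u=t_u-t_{u-1}$. Suppose a random set $V$ contains each $j$ independently with probability at least its *demand* $\sum_{u:j\in B_u}h_u/t_u$. Then

$$\mathbb E\max\{f(S):S\in\mathcal I,\ S\subseteq V\}\ge F\Big(\sum_uh_u\mathbf 1_{B_u}\Big).$$

*Proof.* Start from $A=\emptyset$ with weight $t_0$. Merge $B_1,\dots,B_m$ in turn with fresh coins, taking $\mathbf z=\sum_{l>u}h_l\mathbf 1_{B_l}$ at step $u$. The final set uses only elements that received a head. These events are independent across elements, and each has probability at most the element's demand. We can therefore couple them so that all such elements lie in $V$. ∎

Neither of the last two proofs uses $f(\emptyset)=0$.

### B.2 Proof of Theorem III.3(a)

Set $A_0=\emptyset$ and $t_0=\varepsilon$. In round $u$, put

$$h_u=\min\{\varepsilon,\ pt_{u-1},\ 1-t_{u-1}\},\qquad t_u=t_{u-1}+h_u.$$

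Let $E$ consist of the elements not known to be unavailable. Take a greedy step of size $h_u$ from $\mathbf x_{u-1}=t_{u-1}\mathbf 1_{A_{u-1}}$, obtaining $B_u$ and $\mathbf y_u$. Query $B_u$ and merge it into $A_{u-1}$ to obtain $A_u$. Stop when $t_u=1$, which takes $O(p^{-1}\log(1/\varepsilon)+1/\varepsilon)$ rounds.

The merge needs coins with heads probability $q=h_u/t_u\le p$. An element already known to be available receives a fresh coin. A newly queried element $j$ shows heads if it is available and an independent trial of probability $q/p_j$ succeeds. Given the earlier rounds, these coins are independent and have the required bias. Hence $A_u\subseteq Q\cap R$ and $\mathbb EF(\mathbf x_u)\ge\mathbb EF(\mathbf y_u)$.

Since $O(R)\subseteq E$, Lemma B.1 gives, for every outcome,

$$F(\mathbf y_u)-F(\mathbf x_{u-1})\ge h_u\big(f(O(R))-F(\mathbf y_u)\big).$$

Taking expectations,

$$\mathrm{OPT}-\mathbb EF(\mathbf x_u)\le\frac{\mathrm{OPT}-\mathbb EF(\mathbf x_{u-1})}{1+h_u}.$$

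Finally, $\sum_uh_u=1-\varepsilon$ and $h_u\le\varepsilon$, so $\prod_u(1+h_u)\ge e^{1-3\varepsilon/2}$. The ratio is at least $1-e^{-1+3\varepsilon/2}\ge1-1/e-\varepsilon$. ∎

### B.3 Proof of Theorem III.3(b)

Fix a small absolute constant $\varepsilon$, and put

$$L=\lceil1/\varepsilon\rceil,\quad T_0=\lceil1/(\varepsilon p)\rceil,\quad T=LT_0,\quad h=1/(T+T_0).$$

**Layers.** Build $L$ layers. Each starts from $\mathbf 0$ and takes $T$ greedy steps of size $h$. Every step uses as $E$ the elements not chosen in any earlier step of any layer. Let $Q_l$ be the set chosen in layer $l$, let $\mathbf x^l$ be its final point, and let $\Phi=\max_lF(\mathbf x^l)$. We query every $Q_l$ and claim that

$$v+\Phi\ge\frac{L-1}{L+1}\,\mathrm{OPT}.\tag{B.1}$$

The layers are disjoint, so by (F3) some $l$ has $\mathbb Ef(O(R)\setminus Q_l)\ge(1-1/L)\mathrm{OPT}$. Obtain $\tilde R$ from $R$ by resampling the elements of $Q_l$. The set $O=O(\tilde R)\setminus Q_l$ is independent of $R\cap Q_l$. Its part $O_1=O\cap(Q_1\cup\dots\cup Q_{l-1})$ lies in $Q\cap R$, and equals $O\setminus E$ at every step of layer $l$.

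Condition on $O$. Let $B'_u$ be given by Lemma B.1 at step $u$ of layer $l$. Put

$$\mathbf x'=h\sum_u\mathbf 1_{B'_u},\qquad\Lambda=\sum_u\nu(B'_u),\qquad G=F(\mathbf x'\vee\mathbf 1_{O_1}).$$

By (F1), $\Lambda\le F(\mathbf x')\le\Phi$, and

$$F(\mathbf x^l\vee\mathbf 1_{O_1})\le G+F(\mathbf x^l)-F(\mathbf x')\le G+\Phi-\Lambda.$$

Summing Lemma B.1 over the steps gives $\Lambda\ge Th\,(f(O)-G-\Phi+\Lambda)$. Since $\Lambda\le\Phi$ and $Th\le1$, this implies $Th\,f(O)\le G+\Phi$.

Now apply Lemma B.3 to $f(\cdot\cup O_1)$ in the contraction by $O_1$, with the sets $B'_u$, times $t_u=(T_0+u)h$, and $V=R\cap Q_l$. Each element occurs at most once, so its demand is at most $1/T_0\le\varepsilon p$. Hence $v\ge\mathbb EG$. As $Th=L/(L+1)$, (B.1) follows.

**Boosting.** Let $\theta=e^{2\varepsilon-1}$. Start at time $\theta$ from the point $\theta\mathbf x^l$, where $l$ now attains $\Phi$. By concavity this point has value at least $\theta\Phi$.

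Until time one, take $m$ steps $\mathbf x\leftarrow\mathbf x+\delta\mathbf z$ with $\delta=(1-\theta)/m\le\varepsilon p/(3n^2)$. The direction $\mathbf z$ maximizes $\mathbf z^\top\nabla F(\mathbf x)$ over

$$\{\mathbf z\in\mathcal M:z_j\le p_j\text{ for all }j\}.$$

This polytope contains $\mathbb E\mathbf 1_{O(R)}$, so (F1) gives $\mathbf z^\top\nabla F(\mathbf x)\ge\mathrm{OPT}-F(\mathbf x)$. The second derivatives of $F$ are bounded in absolute value by $\max_jf(\{j\})\le\mathrm{OPT}/p$. Each step therefore gains at least $\delta((1-\varepsilon)\mathrm{OPT}-F(\mathbf x))$. With $\rho=(1-\delta)^m$, the final point $\hat{\mathbf x}$ satisfies

$$F(\hat{\mathbf x})\ge(1-\rho)(1-\varepsilon)\mathrm{OPT}+\rho\theta\Phi.\tag{B.2}$$

Let $\mathbf d=\sum\delta\mathbf z/t$, summed over the steps, where $t$ is the starting time of a step. Since $\sum\delta/t\le\ln(1/\theta)+\delta/\theta\le1-\varepsilon$, we have $\mathbf d\in\mathcal M$ and $d_j\le(1-\varepsilon)p_j$. In addition to the layers, query each remaining element $j$ independently with probability $d_j/p_j$. All queries are chosen without observing $R$, and the degree is at most $LT+1/p=O(1/p)$.

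To round $\hat{\mathbf x}$, list the sets of layer $l$ with times $\theta(T_0+u)h$. Follow them with a convex decomposition of each direction $\mathbf z$ into independent sets. An element of a layer has demand at most $\varepsilon p+d_j\le p_j$. Any other element has demand at most $d_j$. Lemma B.3 with $V=Q\cap R$ therefore gives $v\ge F(\hat{\mathbf x})$.

As $\varepsilon\to0$, we have $1-\rho\to a=1-e^{-1+1/e}$ and $\rho\theta\to b=e^{-2+1/e}$. Eliminating $\Phi$ from (B.1) and (B.2) yields

$$\frac v{\mathrm{OPT}}\ge\frac{a+b}{1+b}-O(\varepsilon)=0.5554\ldots-O(\varepsilon).$$

This is at least $0.555$ for a small enough constant $\varepsilon$. ∎
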